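# Hardness Equals Fidelity by Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan, Prabhakaran and Tankala (2026) generalized the hardcore lemma by showing that the least regularized loss of a learner equals the greatest fidelity of a masking channel. Their proof rests on Fenchel's duality theorem. We prove the same statement directly, in under a page, using no duality, minimax or separation theorem. We run gradient descent on the loss and average the channels that supply the gradients. Expanding one square shows both that the average has high fidelity and that it masks the labels in the limit. A self-contained proof of their theorem on universal masking channels follows.

## 1 Introduction

If no combination of functions from a class $\mathcal C$ predicts a label well, how can we find a certificate of that failure? For Boolean labels and 0-1 loss, the hardcore lemma [Imp95, Hol05] supplies one: a dense set of inputs on which the label looks random to $\mathcal C$. Gopalan, Prabhakaran and Tankala [GPT26] found a certificate for larger alphabets and general convex losses. It is a channel that alters the label as little as possible while making it look uniform. Their main theorem says that the best such channel measures hardness exactly.

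**From Duality to Averaging.** The proof in [GPT26] obtains this channel from an abstract existence theorem. We build it from the learner's own failed attempts. Each hypothesis has a best-response channel, which is chosen separately at each labeled point. If that channel gives a test too much advantage, we move the hypothesis toward the test and repeat. The certificate is a limit of averages of these channels.

**Our Contributions.** Both theorems below are due to [GPT26], and we prove them with no added hypotheses.

1. **(Sections 1.1 and 3)** We give an elementary proof of the Hardness vs Fidelity theorem. It uses a telescoping sum, Jensen's inequality and a convergent subsequence. It covers nonsmooth losses, fidelities that take the value $-\infty$, and the case $\varepsilon=0$, where an optimal hypothesis may not exist.
2. **(Sections 1.2 and 4)** We deduce the theorem on universal masking channels. Here we follow the reduction of [GPT26] and prove each of its ingredients.

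The iteration and its potential function are classical in optimization. Section 1.3 gives the credits.

### 1.1 Hardness and Fidelity

Let $\mathcal X$ be a finite set, and identify the $k$ labels with the basis vectors $\mathcal Y=\{e_1,\dots,e_k\}\subseteq\mathbb R^k$. Let $(\mathbf x,\mathbf y)$ have any distribution on $\mathcal X\times\mathcal Y$, and let $\mathcal C$ be a finite set of functions $\mathcal X\to\mathbb R^k$. We write $\Delta_k$ for the probability simplex, $u=\vec 1/k$ for its center, and $\pi(a)=a-\langle a,u\rangle\vec 1$ for centering. For $\lambda\in\mathbb R^{\mathcal C}$, put $c_\lambda=\sum_{c\in\mathcal C}\lambda_c\,c$.

**Definition 1.1 (Masking Channel).** A *channel* $W$ assigns to each $x\in\mathcal X$ a $k\times k$ matrix $W(x)$ with columns in $\Delta_k$. It is *$(\mathcal C,\varepsilon)$-masking* if $|\mathbb E\langle c(\mathbf x),W(\mathbf x)\mathbf y-u\rangle|\le\varepsilon$ for every $c\in\mathcal C$.

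**Definition 1.2 (Fidelity and Loss).** A *fidelity function* is a map $h:\mathcal Y\times\Delta_k\to\mathbb R\cup\{-\infty\}$ such that each $h(y,\cdot)$ is concave, upper semicontinuous and somewhere finite. Its *conjugate loss* is

$$g(y,a)=\max_{z\in\Delta_k}\ \bigl(h(y,z)-\langle a,z\rangle\bigr),\qquad a\in\mathbb R^k.\tag{1}$$

The maximum is attained and finite because $\Delta_k$ is compact. Every conjugate pair allowed in the main theorem of [GPT26] has this form.

**Theorem 1.3 (Hardness vs Fidelity [GPT26, Theorem 1.9]).** *For every fidelity function $h$ with conjugate loss $g$, and every $\varepsilon\ge0$,*

$$\inf_{\lambda\in\mathbb R^{\mathcal C}}\ \mathbb E\bigl[g(\mathbf y,\pi(c_\lambda(\mathbf x)))\bigr]+\varepsilon\|\lambda\|_1\;=\;\max_{W\ (\mathcal C,\varepsilon)\text{-masking}}\ \mathbb E\bigl[h(\mathbf y,W(\mathbf x)\mathbf y)\bigr].$$

*If $\varepsilon>0$ and $g(\cdot,\pi(\cdot))$ is bounded below, the infimum is attained as well.*

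**Example 1.4 (Hardcore Measures).** For $k\ge2$, let $h(y,\mu y+(1-\mu)u)=\mu$ for $\mu\in[0,1]$, and let $h=-\infty$ elsewhere. On centered vectors, $g$ is the hinge loss $(1-\langle a,y\rangle)_+$. One maximizer in (1) keeps the label when the margin $\langle a,y\rangle$ is below $1$ and randomizes it otherwise. Our proof therefore builds a hardcore measure by weighting each point by the fraction of gradient steps in which its margin was below $1$.

### 1.2 One Channel for Many Losses

The second theorem serves a whole family of losses with a single model $p:\mathcal X\to\Delta_k$. Here $k\ge2$, and $\mathbf y_z$ denotes a label drawn from $z\in\Delta_k$.

**Definition 1.5 (Responses).** An *$\alpha$-optimal loss response* assigns to each $z$ a centered vector $\hat c(z)$ that minimizes $\mathbb E[g(\mathbf y_z,a)]$ over centered $a$, up to error $\alpha$. A *$\beta$-optimal fidelity response* assigns to each $z$ a matrix $\widehat W(z)$ that maximizes $\mathbb E[h(\mathbf y_z,V\mathbf y_z)]$, up to error $\beta$, among column-stochastic matrices $V$ with $Vz=u$. Their *gap* is the vector with entries

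$$\mathrm{Gap}(z)_i=g(e_i,\hat c(z))-h(e_i,\widehat W(z)e_i).$$

Call $h$ *monotone* if $h(y,w)=h_0(\langle y,w\rangle)$ for a nondecreasing $h_0$. Call it *monotone mixing* if $h(y,\mu y+(1-\mu)u)=h_0(\mu)$ for $\mu\in[0,1]$ and a nondecreasing $h_0$, with $h=-\infty$ elsewhere.

**Theorem 1.6 (Universal Masking Channels [GPT26, Theorems 6.4–6.6]).** *Take any family of tuples $(g,h,\hat c,\widehat W)$ as above, and let $\varepsilon>0$. Let $\mathcal F$ consist of the tests $f(z,x)=\widehat W(z)^\top c(x)$ and $f(z,x)=\mathrm{Gap}(z)$, over all tuples and all $c\in\mathcal C$. Suppose that they take values in $[-B,B]^k$, where $B>0$. Then some model $p$ satisfies*

$$\bigl|\mathbb E\langle f(p(\mathbf x),\mathbf x),\,\mathbf y-p(\mathbf x)\rangle\bigr|\le\varepsilon\qquad\text{for all }f\in\mathcal F.\tag{2}$$

*It is obtained from the constant model $u$ by at most $4B^2\ln(k)/\varepsilon^2$ updates of the form*

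$$p'(x)_i\propto p(x)_i\exp\bigl(\eta f(p(x),x)_i\bigr),\qquad f\in\pm\mathcal F,\quad\eta=\varepsilon/(2B^2).$$

*For any $p$ satisfying (2) and any tuple, the channel $W_p=\widehat W\circ p$ is $(\mathcal C,\varepsilon)$-masking. Moreover:*

- **(a) (Hardness $\ge$ Fidelity)** *For all $c\in\mathcal C$, $\ \mathbb E[g(\mathbf y,\pi(c(\mathbf x)))]\ge\mathbb E[h(\mathbf y,W_p(\mathbf x)\mathbf y)]-\varepsilon$.*
- **(b) (Hardness $\le$ Fidelity)** *$\mathbb E[g(\mathbf y,\hat c(p(\mathbf x)))]\le\mathbb E[h(\mathbf y,W_p(\mathbf x)\mathbf y)]+\alpha+\beta+\varepsilon$.*
- **(c) (Common Response)** *One response $\widehat W$ is exactly optimal for every monotone $h$, and another is exactly optimal for every monotone mixing $h$.*

### 1.3 Related Work

**Duality and MinMax.** The only earlier proof of Theorem 1.3 that we know is that of [GPT26]. It applies Fenchel's theorem [Roc70] in a space of functions modulo null sets to obtain a "Six Functions" theorem. It then specializes that theorem through two conjugate computations, which rely on biconjugation. This framework also handles unbounded certificates, which we do not treat.

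One could instead apply Sion's minimax theorem [Sio58] to the right side of (3) below. That leaves the difficulty inside the cited theorem, as Remark 3.1 explains. The penalty method for Lagrange multipliers [McS73] avoids such a citation, but would need an auxiliary optimization over all channels and a first-order condition at its optimum. Our proof solves only the pointwise problem (1), which defines the loss.

**Boosting and Online Learning.** Building a hardness certificate from a failing learner goes back to Impagliazzo [Imp95], whose argument was identified with boosting in [KS03]. Freund and Schapire [FS99] proved the minimax theorem by averaging best responses to a low-regret learner. Hazan [Haz06] extended their proof to convex-concave games on bounded sets. In Theorem 1.3, the coefficients $\lambda$ are unbounded and the payoff can be $-\infty$. Our argument handles this with no truncation, projection or regret bound.

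**Subgradient Methods.** This is the work closest to ours. Our iteration is the dual subgradient method with primal averaging [LPS99, NO09], and tracking $\|\lambda\|_2^2$ is familiar from the perceptron [Nov62]. Our inequality (4) is a Euclidean instance of the perturbed duality bounds of Peña [Peñ17] and Gutman and Peña [GP18]. It is also close to Neely's drift-plus-penalty inequality [Nee14].

These papers study the convergence of algorithms, and the feasibility rates in [NO09, Nee14] assume Slater's condition or a Lagrange multiplier. We claim no new optimization method. Our observation is that comparing each iterate with the infimum of the loss proves all of Theorem 1.3, with neither assumption.

**Regularity.** The tests in Theorem 1.6, the reduction to them, and the two responses in part (c) come from [GPT26], who build on [GHK+23, HV25]. The construction of $p$ is the standard regularity argument [TTV09, HKRR18], in the multiplicative form of [DLLT23].

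### 1.4 AI Methodology

This paper, including its proofs, was written by an AI model. The proofs have not been formally verified.

## 2 Preliminaries

Expectations are sums over outcomes of positive probability, so the product $0\cdot(-\infty)$ never arises. We abbreviate the regularized loss, the fidelity and the vector of advantages by

$$\begin{aligned}
L(\lambda)&=\mathbb E[g(\mathbf y,\pi(c_\lambda(\mathbf x)))]+\varepsilon\|\lambda\|_1,\\
F(W)&=\mathbb E[h(\mathbf y,W(\mathbf x)\mathbf y)],\\
A(W)_c&=\mathbb E\langle c(\mathbf x),W(\mathbf x)\mathbf y-u\rangle\qquad(c\in\mathcal C).
\end{aligned}$$

Thus $W$ is masking exactly when $\|A(W)\|_\infty\le\varepsilon$.

The channels form a compact convex set. On this set, $A$ is affine and hence bounded. The function $F$ inherits concavity and upper semicontinuity from $h$, and hence is bounded above. For a vector $\lambda$, we take $\operatorname{sign}(\lambda)$ coordinatewise, with $\operatorname{sign}(0)=0$.

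## 3 Masking Channels From Gradient Descent

We first restate the main theorem in this notation.

**Theorem 1.3 (restated).** *$\inf_\lambda L(\lambda)=\max\{F(W):\|A(W)\|_\infty\le\varepsilon\}$. The infimum is attained if $\varepsilon>0$ and $g(\cdot,\pi(\cdot))$ is bounded below.*

*Proof.* For $z\in\Delta_k$ we have $\langle\pi(a),z\rangle=\langle a,z-u\rangle$. So putting $z=W(x)y$ in (1) and taking expectations gives, for all $\lambda$ and $W$,

$$L(\lambda)\ \ge\ F(W)-\langle\lambda,A(W)\rangle+\varepsilon\|\lambda\|_1.\tag{3}$$

Equality holds if each column $W(x)y$ is a maximizer in (1) for $a=\pi(c_\lambda(x))$. Call such a channel a *best response* to $\lambda$.

Let $v=\inf L$. By (3), every masking channel has $F(W)\le v$, so it suffices to find one with $F(W)\ge v$. If $v=-\infty$, take the channel whose columns all equal $u$. Assume from now on that $v$ is finite.

**Descend.** Fix an integer $n\ge1$ and set $\lambda_0=0$. For $0\le t<n^2$, let $W_t$ be a best response to $\lambda_t$, and put

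$$r_t=A(W_t)-\varepsilon\operatorname{sign}(\lambda_t),\qquad\lambda_{t+1}=\lambda_t+r_t/n.$$

Since $A$ is bounded, $\|r_t\|_2\le G$ for a constant $G$ independent of $t$ and $n$. Equality in (3) says that $\langle\lambda_t,r_t\rangle=F(W_t)-L(\lambda_t)$, which is at most $F(W_t)-v$. Hence

$$\|\lambda_{t+1}\|_2^2-\|\lambda_t\|_2^2=\frac2n\langle\lambda_t,r_t\rangle+\frac{\|r_t\|_2^2}{n^2}\ \le\ \frac2n\bigl(F(W_t)-v\bigr)+\frac{G^2}{n^2}.$$

**Average.** Let $\overline W_n$ and $\bar r_n$ be the averages of $W_t$ and $r_t$ over the $n^2$ steps. The final iterate is $\lambda_{n^2}=n\bar r_n$. Summing over $t$ and using the concavity of $F$, we get

$$n^2\|\bar r_n\|_2^2\ \le\ 2n\bigl(F(\overline W_n)-v\bigr)+G^2.\tag{4}$$

This inequality gives both properties that we need.

- **(Fidelity)** The left side is nonnegative, so $F(\overline W_n)\ge v-G^2/(2n)$.
- **(Masking)** Since $F$ is bounded above, the right side is $O(n)$, so $\bar r_n\to0$. Since $A$ is affine, $A(\overline W_n)-\bar r_n$ is the average of the vectors $\varepsilon\operatorname{sign}(\lambda_t)$. Therefore $\|A(\overline W_n)\|_\infty\le\varepsilon+o(1)$.

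Let $W^\star$ be the limit of a convergent subsequence of $(\overline W_n)$. It is masking because $A$ is continuous, and $F(W^\star)\ge v$ because $F$ is upper semicontinuous. This proves the equality and shows that the maximum is attained.

Finally, (1) gives $|g(y,a)-g(y,a')|\le\|a-a'\|_\infty$, so $L$ is continuous. Under the extra hypotheses, $L(\lambda)\to\infty$ as $\|\lambda\|_1\to\infty$, so $L$ has a minimum. ∎

**Remark 3.1 (The Theorem Contains Separation).** Take one input, one label of probability $1$, the constant tests $e_1,\dots,e_k$, and $\varepsilon=0$. Let $h(y,\cdot)$ equal $0$ on a nonempty compact convex set $K\subseteq\Delta_k$, and $-\infty$ elsewhere. If $u\notin K$, every masking channel has fidelity $-\infty$. The theorem then gives a $\lambda$ with $L(\lambda)<0$, which means that $\langle\lambda,z-u\rangle>0$ for all $z\in K$. So Theorem 1.3 includes the separation of a point from a compact convex set. A proof that cites duality or minimax imports this fact, whereas the proof above derives it from (4).

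**Remark 3.2 (Crammer–Singer Loss and MaxEnt).** After (3), we used nothing about $A$ except that it is affine. The proof therefore also applies with $g(y,\pi(a))$ and $A(W)_c$ replaced by

$$\max_{z\in\Delta_k}\bigl(h(y,z)-\langle a,y-z\rangle\bigr)\qquad\text{and}\qquad\mathbb E\langle c(\mathbf x),\mathbf y-W(\mathbf x)\mathbf y\rangle,$$

using the identity channel when $v=-\infty$. The choice $h(y,z)=1-\langle y,z\rangle$ gives the Crammer–Singer theorem [GPT26, Theorem 1.13]. If $h$ ignores $y$, the best responses can be chosen to ignore $y$, and then $W^\star$ does too. This gives the MaxEnt characterization of pseudoentropy [GPT26, Theorem 1.22].

## 4 Deriving Universal Masking Channels

We now prove Theorem 1.6. Part (c) is a separate calculation, which appears in Appendix A.

*Proof of Theorem 1.6.* **The model.** Start from $p\equiv u$. While (2) fails, choose $f\in\pm\mathcal F$ such that $\mathbf f=f(p(\mathbf x),\mathbf x)$ satisfies $\mathbb E\langle\mathbf f,\mathbf y-p(\mathbf x)\rangle>\varepsilon$, and apply the update. Such a violation forces $\varepsilon<2B$, so $\eta B<1$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the normalizer $\mathbf Z=\sum_ip(\mathbf x)_ie^{\eta\mathbf f_i}$ satisfies

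$$\ln\mathbf Z\le\mathbf Z-1\le\eta\langle\mathbf f,p(\mathbf x)\rangle+\eta^2B^2.$$

The log loss $-\mathbb E\ln\langle p(\mathbf x),\mathbf y\rangle$ therefore drops by

$$\mathbb E\bigl[\eta\langle\mathbf f,\mathbf y\rangle-\ln\mathbf Z\bigr]>\eta\varepsilon-\eta^2B^2=\frac{\varepsilon^2}{4B^2}.$$

It starts at $\ln k$ and is never negative. This bounds the number of updates as claimed.

**Masking and part (a).** Because $\widehat W(z)z=u$,

$$A(W_p)_c=\mathbb E\bigl\langle\widehat W(p(\mathbf x))^\top c(\mathbf x),\ \mathbf y-p(\mathbf x)\bigr\rangle.$$

By (2), this has absolute value at most $\varepsilon$, so $W_p$ is masking. Now (1) gives

$$\mathbb E[g(\mathbf y,\pi(c(\mathbf x)))]\ge F(W_p)-A(W_p)_c\ge F(W_p)-\varepsilon.$$

**Part (b).** Fix $z$. Apply Theorem 1.3 with one input, the label $\mathbf y_z$, the constant tests $e_1,\dots,e_k$, and error $0$. Then $\pi(c_\lambda)$ ranges over all centered vectors, and a matrix $V$ is masking exactly when $Vz=u$. So the two problems in Definition 1.5 have the same value, which gives $\langle\mathrm{Gap}(z),z\rangle\le\alpha+\beta$. By (2),

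$$\begin{aligned}
\mathbb E[g(\mathbf y,\hat c(p(\mathbf x)))]-F(W_p)&=\mathbb E\langle\mathrm{Gap}(p(\mathbf x)),\mathbf y\rangle\\
&\le\mathbb E\langle\mathrm{Gap}(p(\mathbf x)),p(\mathbf x)\rangle+\varepsilon\ \le\ \alpha+\beta+\varepsilon.\qquad∎
\end{aligned}$$

Part (a) uses (2) only for the tests $\widehat W^\top c$, and part (b) uses only its upper bound for $\mathrm{Gap}$. The two parts therefore also hold separately, each with its own tolerance, as in [GPT26, Theorem 6.4].

## A Calculating the Common Responses

*Proof of Theorem 1.6(c).* Fix $z\in\Delta_k$. A column $i$ with $z_i=0$ affects neither the constraint $Vz=u$ nor the objective, so we specify only the other columns.

**Monotone fidelities.** The objective is nondecreasing in each diagonal entry $V_{ii}$ and depends on no other entry. The constraint forces $V_{ii}\le\theta_i:=\min\{1,1/(kz_i)\}$. It suffices to meet all these bounds at once. If $z=u$, the identity matrix does so. Otherwise, put

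$$\delta=\sum_j(1/k-z_j)_+=\sum_j(z_j-1/k)_+,\qquad q_j=(1/k-z_j)_+/\delta,$$

and let column $i$ be $\theta_ie_i+(1-\theta_i)q$. Then $V_{ii}\ge\theta_i$ and $(Vz)_j=\min\{z_j,1/k\}+\delta q_j=1/k$.

**Monotone mixing fidelities.** Unless its fidelity is $-\infty$, the matrix $V$ has columns $\mu_ie_i+(1-\mu_i)u$ with $\mu_i\in[0,1]$. The objective is nondecreasing in each $\mu_i$. Reading $z_j\mu_j$ as $0$ when $z_j=0$, the entry $(Vz)_j$ equals $z_j\mu_j$ plus a term independent of $j$. So $Vz=u$ exactly when the $k$ products $z_j\mu_j$ agree. Their common value is at most $\min_jz_j$. Hence $\mu_i=(\min_jz_j)/z_i$ is feasible and maximizes every $\mu_i$ at once.

Neither matrix depends on $h_0$. ∎
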